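# Extreme Value Results for Exchangeable Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dissociated exchangeable arrays are the standard model for data indexed by pairs or $k$-tuples of units, such as trade flows. Their averages satisfy uniform limit theorems under the same conditions as i.i.d. data. We determine what happens to their extremes. For every $k$, and with no further assumption on the array, we describe all limits of the running maximum and of the tail empirical measure. They are functions of one explicit object, a hierarchy of Poisson processes. We deduce the analogue of the Fisher–Tippett–Gnedenko theorem. Under regular norming, the limit laws of the maximum are exactly the types of $(T^{-\gamma}-1)/\gamma$, where $T$ is a hitting time of the hierarchy. The three classical types correspond to an exponential $T$. We also bound sharply how the law of the maximum can depend on the number of units. The main step is a representation of dissociated exchangeable random measures in any dimension.

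**Keywords:** exchangeable arrays, extreme values, tail empirical measures, Poisson processes.

## 1 Introduction

Many questions about dyadic data concern the largest observations: the largest flow between two countries, the largest exposure between two banks, the closest match in a database. With independent data, the theorem of Fisher and Tippett (1928) and Gnedenko (1943) lists every possible limit law of a normalized maximum. With dyadic data, an observation can be extreme for several reasons. Both units may be exceptional, or only one, or neither may be and the pair is exceptional as such. With triples or larger tuples, these causes can be nested in one another.

The theory of averages is well developed for such data. Davezies, D'Haultfœuille and Guyonvarch (2021) prove uniform laws of large numbers and central limit theorems for dissociated exchangeable arrays, under the conditions used for i.i.d. samples. Chiang, Kato and Sasaki (2023) treat high dimensions, and Menzel (2021) and LeMinh (2026) study degenerate cases.

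Much less is known about rare events. Silverman and Brown (1978), Barbour and Eagleson (1984) and Dabrowski et al. (2002) give conditions for Poisson limits, and Lao and Mayer (2008) obtain classical limits for maxima of U-statistic kernels. Their conditions exclude distinct exceedances that share a unit. Other limits are known in examples, such as the diameter of a heavy-tailed sample (Demichel, Fermin and Soulier, 2015). The closest general results concern sparse graphs, that is, $k=2$. Kallenberg (1990) represents the exchangeable random measures in the plane. Borgs et al. (2019) show that they describe the limits of vertex-sampled graphs, and Bhattacharya, Mukherjee and Mukherjee (2021) study the limits of the edge counts. To our knowledge, no extremal types theorem is available for any $k\ge2$, and no counterpart of Kallenberg's representation for $k\ge3$.

In this paper, we prove both. We introduce a random structure, the Poisson hierarchy, which plays for extremes the role that independent uniform variables play in the Aldous–Hoover–Kallenberg (AHK) representation. Every limit of running maxima is a function of it, and every such function is a limit. This yields the extremal types theorem. The max-stability identity of the i.i.d. case is replaced by two sharp inequalities.

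The proofs build on several earlier ideas. Conditioning on an infinite reference sample is the usual route to the AHK theorem (Kallenberg, 2005; Austin, 2008). The new ingredient in continuous time is Lemma A.2, which identifies all local exchangeable functionals of a hierarchy. To handle maxima without tightness assumptions on the number of exceedances, we use a thinning lemma in the spirit of robust sunflowers (Rossman, 2014; Alweiss et al., 2021). One of our two inequalities is an application of Finner (1992). The other adapts the random ordering argument of Paturi, Pudlák and Zane (1999). The scaling argument goes back to Lamperti (1962).

Section 2 defines the hierarchy and states the results on maxima. Section 3 treats random measures, tail empirical measures and irregular norming. Section 4 gives a statistical application. Appendix A states three key lemmas, and Appendix B contains the proofs.

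## 2 The set up and main results

### 2.1 Set up

We write $[r]=\{1,\dots,r\}$ and $\mathbb R_+=(0,\infty)$, and $\lambda$ is Lebesgue measure. For a tuple $s$, $\{s\}$ is the set of its entries and $s_J=(s_j)_{j\in J}$. Let $\mathbb I_k$ be the set of $k$-tuples of distinct positive integers, $\mathbb I_{n,k}=\mathbb I_k\cap[n]^k$, and $D_r$ the set of $r$-tuples of distinct elements of $\mathbb R_+$.

**Assumption 1.** The law of $(Y_i)_{i\in\mathbb I_k}$ is unchanged when one permutation of the positive integers is applied to all indices. Subarrays indexed by disjoint sets of units are independent.

By the AHK theorem (Aldous, 1981; Hoover, 1979; Kallenberg, 2005), we may then write
$$Y_i=\tau\big((U_{\{i_J\}})_{\emptyset\ne J\subset[k]}\big),$$
where $\tau$ is measurable and the $U_K$ are i.i.d. uniform variables indexed by sets of units. We study
$$M_n=\max_{i\in\mathbb I_{n,k}}Y_i,$$
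with the convention $\max\emptyset=-\infty$.

### 2.2 The Poisson hierarchy

The *Poisson hierarchy of order $k$*, denoted $\mathcal P$, is a random countable family of finite subsets of $\mathbb R_+$, called *active* sets. Each nonempty active set $S$ has a mark $\xi_S$. The empty set is active. For $r=1,\dots,k$, the active sets of size $r$ are produced from the smaller ones by two rules, with all draws independent.

1. **Births.** For each active $S$ with $|S|<r$, draw a unit-rate Poisson process of pairs $(C,\xi)$. Here $\xi\in\mathbb R_+$, and $C$ is a subset of $\mathbb R_+$ of size $r-|S|$, identified with an increasing tuple. Each $S\cup C$ is active, with mark $\xi$. Each new point $v\in C$ receives a uniform label $\zeta_v\in(0,1)$.
2. **Unions.** Each set of size $r$ that is a union of smaller active sets is active, with a uniform mark in $(0,1)$.

A tuple $s\in D_r$ is active if $\{s\}$ is. Its *profile* is
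$$\pi(s)=\big((\zeta_{s_j})_{j\le r},\ (\xi_{\{s_J\}})_{\emptyset\neq J\subset[r]}\big)\in\mathbb X_r,$$
where $\xi_S=\infty$ if $S$ is not active and $\mathbb X_r=(0,1)^r\times(0,\infty]^{2^r-1}$.

To interpret this, place unit $i$ at $i/n$. An exceptional set of units can be enlarged by $c$ ordinary units in about $n^c$ ways. Among these enlargements, those whose AHK variable is of order $n^{-c}$ are exceptional in turn. This gives the births.

For $k=2$, an active pair consists of two active points, or of an active point and a partner born from it, or of two points born together. These are the three causes listed in the introduction. In general, the active subsets of an active set form a topology on it. Up to relabelling, there are 9 possible patterns for $k=3$ and 33 for $k=4$.

Let $\mathcal P|_A$ denote the active sets contained in $A$, with their profiles. The following properties follow from the construction by induction on $r$.

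- **(H1)** The construction makes sense on any atomless $\sigma$-finite standard measure space, and $\mathcal P|_A$ is the hierarchy on $A$. Its law is invariant under measure-preserving bijections. Restrictions to disjoint sets are independent. If $A$ has finite measure, the positions of the points of $\mathcal P|_A$ are i.i.d. uniform given the rest of the structure.
- **(H2)** If a point $v$ is created in the birth of $S\cup C$, then every active set containing $v$ contains $S\cup C$.
- **(H3)** For each $m$, a bounded set contains only finitely many active sets whose nonempty active subsets all have marks at most $m$.

### 2.3 Limits of running maxima

For a measurable $f:\mathbb X_k\to[-\infty,\infty]$, let
$$M_f(t)=\sup\{f(\pi(s)):\ s\in(0,t]^k\text{ active}\},\qquad t>0 .$$
Our first result allows the array to change with $n$, so it covers every normalization.

**Theorem 2.1.** *For each $n$, let $(Y^n_i)_{i\in\mathbb I_k}$ be a real array satisfying Assumption 1, and let $M^n(t)=\max\{Y_i^n:i\in\mathbb I_{\lfloor nt\rfloor,k}\}$.*

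1. *Every subsequence has a further subsequence along which the finite-dimensional distributions of $M^n$ converge, in $[-\infty,\infty]$, to those of $M_f$ for some $f$.*
2. *Every $M_f$ is the limit of such a sequence.*

With i.i.d. data, the law of $M_n$ determines that of $M_{n'}$. For arrays it does not, but it confines it to a range.

**Theorem 2.2.** *Under Assumption 1, for all $u\in\mathbb R$ and $k\le n\le n'$,*
$$\Big(\mathbb P(M_n\le u)-\frac k{\sqrt n}\Big)_+^{(n'/n)^k}-\frac k{\sqrt{n'}}\ \le\ \mathbb P(M_{n'}\le u)\ \le\ \mathbb P(M_n\le u)^{n'/n}.$$
*Consequently, for every $f$, the functions $G_t(x)=\mathbb P(M_f(t)\le x)$ satisfy*
$$G_t(x)^{c^k}\le G_{ct}(x)\le G_t(x)^{c},\qquad c\ge1 .\tag{2.1}$$

Both sides of (2.1) are attained. The upper bound corresponds to $Y_i=X_{i_1}$ with i.i.d. $X_j$, and the lower bound to i.i.d. entries $Y_i$.

### 2.4 The extremal types theorem

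A nondegenerate law $G$ on $\mathbb R$ is a *limit law of order $k$* if $(M_n-b_n)/a_n$ converges in distribution to $G$, for one fixed array satisfying Assumption 1 and some $a_n>0$, $b_n\in\mathbb R$. Two laws have the same *type* if they differ by an increasing affine map. The norming is *regular* if
$$\frac{a_{\lfloor nt\rfloor}}{a_n}\quad\text{and}\quad\frac{b_{\lfloor nt\rfloor}-b_n}{a_n}\quad\text{converge for every }t>0 .$$
Equivalently, $(M_{\lfloor nt\rfloor}-b_n)/a_n$ converges in distribution for every $t$. This is automatic for $k=1$. It is not for $k\ge2$, as Section 3.3 shows.

A *hitting time of order $k$* is a variable
$$T=\inf\{t:\ \pi(s)\in\mathcal A\text{ for some active }s\in(0,t]^k\},$$
where $\mathcal A\subset\mathbb X_k$ is measurable. It is *proper* if $0<T<\infty$ almost surely. Let $H_\gamma(w)=(w^\gamma-1)/\gamma$, with $H_0=\log$.

**Theorem 2.3.** *Let $G$ be a nondegenerate law on $\mathbb R$.*

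1. *$G$ is a limit law of order $k$ if and only if there is an $f$ such that $M_f(t)$ has the type of $G$ for every $t>0$. In that case $G$ is continuous.*
2. *$G$ is a limit law of order $k$ with regular norming if and only if it has the type of*
$$H_\gamma(1/T)=\frac{T^{-\gamma}-1}{\gamma}$$
*for some $\gamma\in\mathbb R$ and some proper hitting time $T$ of order $k$. One can take $\gamma$ such that $a_{\lfloor nt\rfloor}/a_n\to t^\gamma$.*

For $k=1$, $T$ is exponential, and we recover the Fréchet, Gumbel and Weibull types. For $k=2$, conditioning on the active points shows that the possible laws of $T$ are given by
$$\mathbb P(T>t)=e^{-ct^2}\ \mathbb E\Big[\prod_je^{-tS(x_j)}\prod_{j<l}\big(1-W(x_j,x_l)\big)\Big].$$
Here $(x_j)$ is a Poisson process of rate $t$ on $\mathbb R_+$, $c\ge0$, $S$ takes values in $[0,\infty]$, and $W$ is symmetric with values in $[0,1]$. This family is infinite-dimensional. It contains the limits of birthday times found by Camarri and Pitman (2000). For $k=3$, three nested births with marks below one give the example
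$$\mathbb P(T>t)=\exp\big\{-t\big(1-e^{-t(1-e^{-t})}\big)\big\}.$$

Inequality (2.1) constrains all these laws. If $h(t)=-\log\mathbb P(T>t)$, then $h(t)/t$ is nondecreasing and $h(t)/t^k$ is nonincreasing. In particular, a proper $T$ has a continuous law with support $[0,\infty)$.

The classes in Part 2 increase strictly with $k$. Take $Y_i=\min_jX_{i_j}$, with i.i.d. standard Pareto $X_j$. Then $M_n/n\to1/\Gamma_k$ in distribution, where $\Gamma_k$ is the $k$th point of a unit-rate Poisson process. A representation of this law as in Part 2 requires $\gamma>0$ and $T$ proportional to $\Gamma_k^{1/\gamma}$. So $h(t)$ is of order $t^{k\gamma}$ at zero and $t^\gamma$ at infinity. If $T$ had order $k-1$, we would get both $k\gamma\le k-1$ and $\gamma\ge1$.

## 3 Extensions

### 3.1 Exchangeable random measures

Theorem 2.1 rests on a more general representation. A *dyadic interval of generation $N\ge0$* has the form $((j-1)2^{-N},j2^{-N}]$. A *dyadic set* is a nonempty finite union of dyadic intervals. A *dyadic permutation* rearranges finitely many intervals of one generation by translations.

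Let $E$ be a standard Borel space of marks, with a countable partition $(E_l)$. A *random measure of order $k$* is a random measure $\Xi$ on $D_k\times E$ that is almost surely finite on each $(0,t]^k\times E_l$. Let $\Xi|_A$ be its restriction to $A^k\times E$. It is *exchangeable* if its law is unchanged when a dyadic permutation is applied to all $k$ coordinates. It is *dissociated* if its restrictions to disjoint dyadic sets are independent.

**Theorem 3.1.** *A random measure of order $k$ is exchangeable and dissociated if and only if it has the law of*
$$\Xi^g=\sum_{J\subset[k]}\ \sum_{s\in D_{|J|}\ \mathrm{active}}\delta_s^J\otimes\lambda^{[k]\setminus J}\otimes g_J(\pi(s))\tag{3.1}$$
*for some kernels $g_J$ from $\mathbb X_{|J|}$ to $E$.*

In (3.1), the coordinates in $J$ equal $s$ and the others are spread according to Lebesgue measure. For a point process, only the term $J=[k]$ is present. For $k=2$ and no marks, this is the dissociated, off-diagonal case of Kallenberg's (1990) theorem.

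### 3.2 Tail empirical measures and heavy-tailed sums

**Theorem 3.2.** *Let $E$ be a locally compact Polish space. For each $n$, let $(\mu_i^n)_{i\in\mathbb I_k}$ be an array of locally finite random measures on $E$ satisfying Assumption 1. If*
$$\Xi^n=\sum_{i\in\mathbb I_k}\delta_{i/n}\otimes\mu_i^n$$
*converges in distribution for the vague topology on $[0,\infty)^k\times E$, then its limit has the law of some $\Xi^g$. Every locally finite $\Xi^g$ is such a limit.*

The choice $\mu_i^n=c_n\delta_{(Y_i-b_n)/a_n}$ covers the tail empirical measure, with any weights $c_n$. If $E$ is a single point and $\mu_i^n=Y_i/a_n\ge0$, the theorem describes the limits of uncentred partial sums, with no moment condition.

### 3.3 Irregular norming

Let $k=2$ and $\nu=\sum_{j\ge1}2^{j^2}\delta_{4^{-j^2}}$. Recode the mark of each active point as a pair $(y,\rho)$ with intensity $y^{-2}dy\,\nu(d\rho)$ on $\mathbb R_+^2$. Let $f$ equal $y$ on each pair born from such a point with mark at most $\rho$, and $-\infty$ elsewhere. Then, for $x>0$,
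$$\mathbb P(M_f(t)\le x)=e^{-t\varphi(t)/x},\qquad\varphi(t)=\int(1-e^{-t\rho})\,\nu(d\rho).$$
The proof of Theorem 2.3.1 provides a fixed array for which $M_n/(n\varphi(n))$ has a standard Fréchet limit. But $\varphi(2t)/\varphi(t)$ tends to 1 along $t=j4^{j^2}$ and to 2 along $t=4^{j^2}/j$. Thus even a classical limit law does not force regular variation of $a_n$.

## 4 Application: the growth rate of the largest flow

Consider the gravity specification $Y_{ij}=X_iX_j^\rho$, with i.i.d. standard Pareto sizes $X_j$ and $0\le\rho<1$. The marginal tail is of order $1/y$ for every $\rho$. However,
$$M_n/n^{1+\rho}\to1/(\Gamma_1\Gamma_2^\rho)$$
in distribution. An estimator of the marginal tail index, such as Hill's, therefore determines neither $\gamma$ nor the limit law.

Both can be recovered from one array by subsampling units, as is done for i.i.d. data by Oorschot, Segers and Zhou (2023). Let $\widehat F_m(y)$ be the proportion of $m$-subsets of $[n]$ whose subarray has maximum at most $y$. Let $\Delta_m$ be the interquartile range of $\widehat F_m$.

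**Proposition 4.1.** *Suppose that Assumption 1 holds and that $(M_n-b_n)/a_n$ converges to a nondegenerate $G$, with regular norming of index $\gamma$. If $m\to\infty$ and $m/n\to0$, then, in probability,*
$$\sup_y|\widehat F_m(a_my+b_m)-G(y)|\to0\qquad\text{and}\qquad\log_2(\Delta_{2m}/\Delta_m)\to\gamma .$$

## 5 Conclusion

The extremes of dissociated exchangeable arrays are governed by the Poisson hierarchy, as those of independent data are governed by a Poisson process. Under regular norming, the extreme value index survives, and the exponential variable behind the classical types becomes a hitting time.

Two questions remain open. Without regular norming, Theorem 2.3.1 is an exact characterization, but it is less explicit than Theorem 2.3.2. We do not know whether it yields additional laws. We also do not characterize the domain of attraction of a given limit.

## Appendix A. Key lemmas

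The first lemma describes exchangeable measures on a bounded window. A *pinned point* of a measure is an atom of one of its one-dimensional position marginals. A $\sigma$-finite measure has countably many.

**Lemma A.1.** *Let $A$ be a dyadic set. Let $\Xi$ be a countable family of finite marked random measures on sets $D_r\cap A^r$, jointly exchangeable under the dyadic permutations of $A$. Let $V$ be the set of all their pinned points, and let $(\tau_v)_{v\in V}$ be i.i.d. uniform on $A$ given $\Xi$. Define $\Xi^*$ by keeping the marks, moving each coordinate $v\in V$ to $\tau_v$, and spreading every other coordinate uniformly and independently over $A$. Then $\Xi^*$ has the law of $\Xi$.*

Next, let $\mathcal P'$ be the hierarchy of order $r-1$. A tuple of length at most $r$ is *closed* if its set of entries is a union of active sets of $\mathcal P'$. Let $\pi'(s)$ be its profile in $\mathcal P'$. For tuples shorter than $r$, closed means active and $\pi'=\pi$.

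**Lemma A.2.** *Let $\Lambda$ be a random measure of order $r$ such that $(\mathcal P',\Lambda)$ is exchangeable. Suppose that for each dyadic set $A$, $\Lambda|_A$ is almost surely a measurable function of $\mathcal P'|_A$. Then there are kernels $\kappa_J$ such that, almost surely,*
$$\Lambda=\sum_{J\subset[r]}\ \sum_{s\in D_{|J|}\ \mathrm{closed}}\delta_s^J\otimes\lambda^{[r]\setminus J}\otimes\kappa_J(\pi'(s)).$$

A high threshold may be exceeded by whole rows of an array and also by isolated entries. No single normalization of the tail empirical measure then sees both. The last lemma thins the exceedances to a bounded expected number while preserving the event that there is one.

**Lemma A.3.** *Let $(Y_i^n)$ be as in Theorem 2.1. For each $y\in\mathbb Q$ and integer $m\ge1$, one can declare some tuples with $Y_i^n>y$ to be $(y,m)$-retained, so that:*

1. *the array of all retention indicators satisfies Assumption 1;*
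2. *each tuple is $(y,m)$-retained with probability at most $(m/n)^k$;*
3. *for all $t$ and $y$,*
$$\lim_{m\to\infty}\limsup_{n\to\infty}\ \mathbb P\big(M^n(t)>y,\text{ no tuple of }\mathbb I_{\lfloor nt\rfloor,k}\text{ is }(y,m)\text{-retained}\big)=0 .$$

## Appendix B. Proofs

We prove the lemmas first, then the results of Section 3, and then those of Sections 2 and 4.

### B.1 Lemma A.1

We may assume that the marks lie in $[0,1]$. Let $\sigma_N$ be a uniform permutation of the generation-$N$ intervals of $A$, independent of $\Xi$. Then $\sigma_N\Xi$ has the law of $\Xi$. As $N\to\infty$, the images under $\sigma_N$ of finitely many distinct points converge in distribution to independent uniform variables.

Condition on $\Xi$. Take members $\Xi_1,\dots,\Xi_p$ of the family, possibly repeated, and bounded continuous $\phi_1,\dots,\phi_p$. Then
$$\mathbb E\prod_{l\le p}(\sigma_N\Xi_l)(\phi_l)=\int\mathbb E\prod_{l\le p}\phi_l(\sigma_Ns^l,e^l)\ \prod_{l\le p}\Xi_l(ds^l,de^l).$$
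Outside a null set of the product measure, two coordinates of $s^1,\dots,s^p$ coincide only at a point of $V$. By dominated convergence, the right side tends to $\mathbb E\prod_l\Xi_l^*(\phi_l)$. These variables are bounded given $\Xi$, so convergence of moments gives convergence in distribution. The result follows on removing the conditioning. ∎

### B.2 Lemma A.2

**First step: decomposition.** By Lemma A.1, $\Lambda|_A$ has the law of a countable sum of measures $\delta_s^J\otimes\lambda^{[r]\setminus J}\otimes w_J(s)$, restricted to $A^r$.

The weights of such a sum can be recovered measurably. Restrict the measure to the tuples that equal $s$ on $J$ and have no pinned coordinate outside $J$. Then $w_J(s)$ is the mark marginal of this restriction, divided by $\lambda(A)^{r-|J|}$. Being such a sum is therefore a measurable property, and $\Lambda|_A$ has it almost surely. Letting $A$ increase, we get
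$$\Lambda=\sum_J\sum_s\delta_s^J\otimes\lambda^{[r]\setminus J}\otimes w_J(s).$$
The recovery formula holds for every dyadic $A\supset\{s\}$. So for each such $A$, $w_J(s)$ is a measurable function of $(s,\mathcal P'|_A)$.

**Second step: only closed tuples occur.** Fix $A$ and write $\Lambda|_A=\Phi(\mathcal P'|_A)$. By (H3), $\mathcal P'|_A$ is coded by countably many finite marked point measures. Apply Lemma A.1 to the pair $(\mathcal P'|_A,\Lambda|_A)$. The resampled pair has the same law, so $\Lambda^*=\Phi(\mathcal P^*)$ almost surely.

Suppose that $v$ is a pinned point of $\Lambda|_A$ but belongs to no set of $\mathcal P'|_A$. Given the original pair, $\tau_v$ is then uniform and independent of $\mathcal P^*$. It therefore avoids the countably many pinned points of $\Phi(\mathcal P^*)$. Yet it is a pinned point of $\Lambda^*$. Hence almost surely no such $v$ exists.

If $w_J(s)\neq0$, it follows that each entry of $s$ belongs to an active subset of $A$, for every dyadic $A\supset\{s\}$. By (H2), the set in whose birth this entry was created lies in all these $A$, hence in $\{s\}$. So $s$ is closed.

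**Third step: the weight depends only on the profile.** Let $j=|J|$. There is a $\sigma$-finite measure $m_j$ on $\mathbb X_j$ such that, for measurable $\phi\ge0$,
$$\mathbb E\sum_{s\in D_j\text{ closed}}\phi(s,\pi'(s),\mathcal P')=\iint\mathbb E\,\phi(s,x,\mathcal P^{s,x})\,ds\,m_j(dx).\tag{B.1}$$
Here $\mathcal P^{s,x}$ is built by the recursion of Section 2.2, with the subsets of $\{s\}$ that $x$ declares active inserted at their levels, with the marks and labels given by $x$.

To see this, sort the closed tuples according to which of their subtuples are active. A tuple of a given pattern is specified by distinct births whose new points partition its entries. Apply the multivariate Mecke formula (Last and Penrose, 2017, Theorem 4.4) to the births at the highest level, conditionally on the lower levels, and continue downwards. Under $m_j$, birth marks have Lebesgue measure, and union marks and labels are uniform.

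Write $w_J(s)=W(s,\mathcal P')$, identifying the Borel space of possible weights with a subset of $[0,1]$. By the first step and (B.1), for almost every $(s,x)$ and every dyadic $A\supset\{s\}$, the variable $W(s,\mathcal P^{s,x})$ is almost surely a function of $\mathcal P^{s,x}|_A$.

The restrictions of $\mathcal P^{s,x}$ to $A$ and to $\{s\}\cup A^c$ are independent. Indeed, their common part is prescribed by $x$, and the rest uses disjoint parts of the Poisson processes and distinct uniform variables. Let $A$ decrease to $\{s\}$, taking $A=(0,2^{-N}]$ if $j=0$. Active sets are finite, so the restrictions to $\{s\}\cup A^c$ increase to all of $\mathcal P^{s,x}$. Hence $W(s,\mathcal P^{s,x})$ is independent of itself, and equals a constant $\kappa(s,x)$.

Finally, let $m_j(K)<\infty$. By (B.1) and exchangeability, the measure
$$B\mapsto\int_B\int_K\kappa(s,x)\,m_j(dx)\,ds$$
gives the same mass to all products of $j$ distinct dyadic intervals of one generation. It is thus a multiple of Lebesgue measure. So $\kappa(s,x)$ is almost everywhere a function of $x$ alone, and (B.1) gives $w_J(s)=\kappa_J(\pi'(s))$ for all closed $s$, almost surely. ∎

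### B.3 Lemma A.3

**First step: construction.** Fix $n,y,m$. Let $\mathcal G_J=\sigma(U_K:K\subset J)$ for $J\subset[k]$, and let $B=\{Y^n_{(1,\dots,k)}>y\}$. Consider the $\mathcal G_{[k]}$-measurable variables $w$ such that
$$0\le w\le\mathbf 1_B,\qquad\mathbb E[w\mid\mathcal G_J]\le(m/n)^{k-|J|}\quad\text{for all }J\subset[k].\tag{B.2}$$
They form a closed, bounded, convex subset of $L^2$. Choose one that maximizes $\mathbb Ew$.

Call $J\ne[k]$ *saturated* when $\mathbb E[w\mid\mathcal G_J]\ge\frac12(m/n)^{k-|J|}$. Let $B'$ be the part of $B$ where $w<1$ and no $J$ is saturated. For small $\varepsilon$, the variable $w+\varepsilon(1-w)\mathbf 1_{B'}$ still satisfies (B.2). Indeed, its conditional expectation given $\mathcal G_J$ is unchanged where $J$ is saturated, and grows by at most $\varepsilon$ elsewhere. By maximality, $\mathbb P(B')=0$.

Let $w_i$ be the same function of the AHK variables of the tuple $i$. Retain $i$ if $V_i\le w_i$, where the $V_i$ are new i.i.d. uniform variables. Parts 1 and 2 follow.

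**Second step: saturated faces have retained completions.** A *$J$-face* is a tuple $(i_j)_{j\in J}$ of distinct units at most $nt$. Whether it is saturated depends only on its own AHK variables. Every exceedance is retained or has a saturated face. By Markov's inequality, the expected number of saturated $J$-faces is at most $2(mt)^{|J|}$.

Condition on the variables of a saturated $J$-face. Let $p=k-|J|$, $\ell=\lceil n/\sqrt m\rceil$ and $\theta=\ell m/n\ge\sqrt m$. Choose $p$ disjoint groups of $\ell$ other units, one for each position outside $J$. Let $Z$ count the retained tuples among the $\ell^p$ completions of the face. Then $\mathbb EZ\ge\theta^p/2$.

Completions that agree only on $J$ are independent. If two completions agree exactly on $J'\supsetneq J$, then by (B.2) the second is retained with probability at most $(m/n)^{k-|J'|}$, given that the first is. Hence $\operatorname{Var}Z\le2^k\theta^{p-1}\mathbb EZ$, and
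$$\mathbb P(Z=0)\le2^{k+1}/\theta\le1/2\qquad\text{for }m\ge4^{k+2}.$$

For large $n$, this experiment can be repeated at least $t\sqrt m/k-2$ times on disjoint groups, and the repetitions are conditionally independent. The upper limit in Part 3 is therefore at most
$$\sum_{J\ne[k]}2(mt)^{|J|}\,2^{2-t\sqrt m/k},$$
which tends to zero as $m\to\infty$. ∎

### B.4 Theorem 3.1

Sufficiency follows from (H1). For necessity, we use the following classical result (Kingman, 1967; Kallenberg, 2017, Section 3.3).

> Let $\Theta$ be a locally finite random measure on a product $\mathcal S\times\mathcal T$ of Borel spaces, whose restrictions to $B\times\mathcal T$ are independent for disjoint sets $B$. Write $\Theta=\beta+\sum_s\delta_s\otimes L(s)$, where $\beta(\{s\}\times\mathcal T)=0$ for all $s$. Then $\beta$ is nonrandom. The pairs $(s,L(s))$ with $L(s)\neq0$ form a Poisson process without fixed locations, together with at most one point at each of countably many fixed locations, all independent.

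In particular, the law of $\Theta$ is determined by $\beta$ and by the mean measure of these pairs.

**First step: levels.** Relabel the unit intervals to carry $\Xi$ to the whole real line. Pulling $\Xi$ back by an injection of the generation-$N$ intervals into themselves preserves its law, since on a bounded set the injection agrees with a dyadic permutation. So the restriction of $\Xi$ to $\mathbb R_+^k$ has the original law. By dissociation, it is independent of the restriction $\Xi_0$ to $\mathbb R_-^k$, where $\mathbb R_-=(-\infty,0]$.

For $1\le r\le k$, let $E^{(r)}=([r]\sqcup\mathbb R_-)^k\times E$. Consider a point $(u,e)$ with exactly $r$ positive coordinates. For each ordering $s\in D_r$ of these coordinates, replace $s_j$ by the symbol $j$ in $u$. Together with $s$, this gives a point of $D_r\times E^{(r)}$. Let $\Xi_r$ be the sum of the $r!$ corresponding images of $\Xi$.

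Then $\Xi_r$ is a random measure of order $r$. It is *symmetric*, meaning invariant when coordinates and symbols are permuted together. The restriction of $\Xi$ to $\mathbb R_+^k$ is the part of $\Xi_k$ with symbols $(1,\dots,k)$.

We show that for almost every $\omega$, given $\Xi_0=\omega$, the measures $\Xi_1,\dots,\Xi_k$ are jointly distributed as measures of the form (3.1), of orders $1,\dots,k$, built from one hierarchy. By the independence just noted, one such $\omega$ gives the theorem.

**Second step: conditional independence.** Fix $r$ and a dyadic set $A\subset\mathbb R_+$. Let $X$ be the restriction of $\Xi$ to $(A\cup\mathbb R_-)^k$. Let $Z$ and $Z'$ be the restrictions of $X$ and of $\Xi$, respectively, to the tuples with fewer than $r$ coordinates in $A$. We claim that $X$ and $Z'$ are independent given $Z$.

Take a dyadic set $F\subset\mathbb R_-$ and a bounded function $\phi$ of $\Xi|_{A\cup F}$. For large $N$, there is a bijection from the generation-$N$ intervals of $\mathbb R$ onto those of $A\cup\mathbb R_-$ that fixes those of $A\cup F$. Pulling back by it preserves $\phi$ and replaces $Z'$ by a relabelled copy of $Z$. So $\mathbb E[\phi\mid Z']$ and $\mathbb E[\phi\mid Z]$ have the same $L^2$ norm. Since $Z$ is a function of $Z'$, they are equal. Letting $F$ increase proves the claim.

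Let $Q_r$ be the conditional law of $\Xi_r$ given $(\Xi_0,\dots,\Xi_{r-1})$. It has the following properties almost surely.

- **(Q1)** The law of $\Xi_r|_A$ under $Q_r$ depends only on $\Xi_0,\Xi_1|_A,\dots,\Xi_{r-1}|_A$. Indeed, these variables are equivalent to $Z$, and $Z'$ determines $\Xi_0,\dots,\Xi_{r-1}$.
- **(Q2)** $Q_r$ commutes with the dyadic permutations of $\mathbb R_+$, by exchangeability.
- **(Q3)** Under $Q_r$, the restrictions of $\Xi_r$ to disjoint sets of increasing tuples are independent.

To prove (Q3), take an increasing box $I_1\times\dots\times I_r$ made of distinct intervals of one generation, and let $A=I_1\cup\dots\cup I_r$. The restrictions of $\Xi_r$ to all other such boxes of that generation are functions of $Z'$. By the claim, the boxes are conditionally independent. Their finite unions form a ring generating the Borel sets of increasing tuples, and (Q3) follows by approximation.

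These are countably many almost sure statements, so they hold given $\Xi_0=\omega$ for almost every $\omega$. Fix such an $\omega$.

**Third step: the conditional law of level $r$.** Assume inductively that $\Xi_1,\dots,\Xi_{r-1}$ are built from the hierarchy $\mathcal P'$ of order $r-1$. By (Q3) and the result quoted above, $Q_r$ is determined by a measure $\beta$ and by the mean measure $\Lambda$ of the pairs $(s,L(s))$. We regard both as symmetric measures over all of $D_r$.

Both are random measures of order $r$. For $\Lambda$, note that a bounded window contains only finitely many $s$ with $L(s)(E^{(r)}_l)>1/m$. Their number is a Poisson variable plus a sum of independent Bernoulli variables, so it has a finite mean under $Q_r$. These sets of marks cover the nonzero measures as $l$ and $m$ vary.

By (Q1) and (Q2), Lemma A.2 applies to $\beta$ and to $\Lambda$. Since $\beta$ charges no single tuple, it consists of terms of the form (3.1) with $J\ne[r]$. Let $\kappa_J$ be the kernels of $\Lambda$. Its terms with $J\neq[r]$ give the intensity of the Poisson part. Its term with $J=[r]$ describes the fixed locations, so $\kappa_{[r]}$ can be taken to have mass at most one.

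**Fourth step: coding.** By the randomization lemma for kernels, there are measurable maps $h_j(x,\cdot)$, with values in the measures on $E^{(r)}$, whose image measure away from zero is $\kappa_{[j]}(x)$. The source is Lebesgue measure on $\mathbb R_+$ for $j<r$, and on $(0,1)$ for $j=r$. Add level $r$ to the hierarchy, and let $R$ be an active set of size $r$.

- If $R=S\cup C$ is a birth with $|S|=j$, let $s$ list first $S$ and then $C$, each by increasing label. Set $L(s)=h_j(\pi(s_{[j]}),\xi_R)$.
- If $R$ is a union, let $s$ list $R$ by increasing label. Set $L(s)=h_r(\pi'(s),\xi_R)$.

Define $L$ on the other orderings of $R$ by symmetry. By (H2), the union of the proper active subsets of $R$ is $S$ in the first case and $R$ in the second. The profile thus reveals the case and the ordering. So $L(s)=g_{[r]}(\pi(s))$ for a kernel $g_{[r]}$.

Given $\mathcal P'$, the births yield a Poisson process and the unions yield independent points at fixed locations. Consider the births from $S$. The ordered new points have intensity $\lambda^{r-j}/(r-j)!$, because labels are independent of positions. By the symmetry of $\Lambda$, the measure $\kappa_{[j]}(\pi(s_{[j]}))$ is invariant under permutations of the last $r-j$ symbols. Summing over these permutations gives exactly the term of $\Lambda$ indexed by $[j]$ and $s_{[j]}$. The union terms agree by construction, and all remaining terms agree by symmetry.

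The mean measure is therefore $\Lambda$, and $\beta+\sum_s\delta_s\otimes L(s)$ has conditional law $Q_r$. This completes the induction. ∎

### B.5 Theorem 3.2

Let $\Xi$ be the limit. Take an integer $t$, a continuous $\psi\ge0$ with compact support in $E$, and a finite union $O$ of rectangles in $[0,t]^k$. By exchangeability, with $0/0=0$,
$$\mathbb E\Big[\frac{\Xi^n(\mathbf 1_O\otimes\psi)}{\Xi^n(\mathbf 1_{[0,t]^k}\otimes\psi)}\Big]\le\frac{\lambda^k(O)}{t^k}+o(1).$$
The denominator is tight. Covering by such sets $O$ of small volume, we see that $\Xi$ almost surely gives no mass to a fixed hyperplane of positions. Hence it is carried by $D_k\times E$ and does not charge the boundaries of dyadic boxes. Dissociation then passes to the limit.

Let $\sigma$ be a dyadic permutation. There are permutations $\sigma_n$ of the integers with $|\sigma_n(i)/n-\sigma(i/n)|\le1/n$ whenever $i/n$ is more than $2/n$ away from the endpoints of the permuted intervals. Using test functions that vanish near the corresponding hyperplanes, exchangeability also passes to the limit. So Theorem 3.1 applies.

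Conversely, let $B_i^n=\prod_j((i_j-1)/n,i_j/n]$ and $\mu_i^n=\Xi^g(B_i^n\times\cdot)$. This array satisfies Assumption 1 by (H1). Since $\Xi^g$ does not charge the diagonals, $\Xi^n\to\Xi^g$ vaguely, almost surely. ∎

### B.6 Theorem 2.1

**Part 1.** Let $N^n$ be the point process with a point $(i/n,y,m)$ for each $(y,m)$-retained tuple $i$, the marks having the discrete topology. By Lemma A.3.2, the sequence is tight. Pass to a convergent subsequence. By Theorem 3.2, the limit $N$ has the form (3.1). As it is a point process, only the term $J=[k]$ is present. Define
$$f(x)=\sup\{y\in\mathbb Q:\ g_{[k]}(x)\text{ charges }(y,m)\text{ for some }m\}.$$

Let $\mathbb Q_l$ be finite sets increasing to $\mathbb Q$. Let $M^{n,l,m}(t)$ be the largest $y\in\mathbb Q_l$ such that $N^n$ has a point in $(0,t]^k\times\{y\}\times[m]$, and define $M^{l,m}(t)$ in the same way from $N$. Since $N$ does not charge boundaries, $M^{n,l,m}\to M^{l,m}$ in finite-dimensional distributions. Moreover, $M^{l,m}(t)$ increases to $M_f(t)$ as $m\to\infty$ and then $l\to\infty$.

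By Lemma A.3.3, $M^{n,l,m}(t)$ equals $\max\{y\in\mathbb Q_l:y<M^n(t)\}$, except with a probability whose upper limit in $n$ vanishes as $m\to\infty$. As $l\to\infty$, this rounding approximates $M^n(t)$ uniformly in any metric for $[-\infty,\infty]$. Part 1 follows.

**Part 2.** Let $Y_i^n$ be the supremum of $f(\pi(s))$ over active $s\in B_i^n$, truncated to $[-n,n]$. Assumption 1 holds by (H1). Each active tuple in $(0,t)^k$ lies, for large $n$, in a box $B_i^n$ with $i\in\mathbb I_{\lfloor nt\rfloor,k}$. Hence $M^n(t)\to M_f(t)$ almost surely. Since $M^n(t)\le\max(M_f(t),-n)$, we also have
$$\mathbb P(M^n(t)\le x)\to G_t(x)\qquad\text{for all }x\in\mathbb R.\tag{B.3}$$
∎

### B.7 Theorem 2.2

Write $z(n)=\mathbb P(M_n\le u)$.

**Upper bound.** Finner's (1992) inequality states that if each of a family of independent variables affects at most $d$ of the events $B_1,\dots,B_p$, then $\mathbb P(\bigcap_lB_l)\le\prod_l\mathbb P(B_l)^{1/d}$. Apply it to the $\binom{n'}{n}$ events that a given $n$-subset of $[n']$ contains no exceedance. Each AHK variable affects at most $\binom{n'-1}{n-1}$ of them, so $z(n')\le z(n)^{n'/n}$.

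**Lower bound.** Let units $1,2,\dots$ arrive at the times of an independent unit-rate Poisson process $(N_t)$, and add a spare unit $0$. Let $\mathcal F_t$ be generated by the arrivals up to $t$ and the AHK variables of the arrived units. Let $\Omega_t$ be the event that these units contain no exceedance, and put $\bar z(t)=\mathbb P(\Omega_t)>0$.

Let $C_s$ be the event that unit $0$ forms an exceedance with $k-1$ units arrived by time $s$. Put $q_s=\mathbb P(C_s\mid\mathcal F_s)$, which also equals $\mathbb P(C_s\mid\mathcal F_t)$ for $t\ge s$. On $\Omega_s$, the first exceedance occurs at rate $q_s$. Hence $\bar z'(t)=-\mathbb P(\Omega_t\cap C_t)$, and $\mathbf 1_{\Omega_t}\exp(\int_0^tq_s\,ds)$ is a martingale with mean one. By Jensen's inequality given $\Omega_t$,
$$-\log\bar z(t)\ge\int_0^t\mathbb P(C_s\mid\Omega_t)\,ds .$$

By exchangeability, the units arrived by time $s$ may be viewed as an independent thinning, with probability $s/t$, of those arrived by time $t$. A given exceedance involving unit $0$ survives this thinning with probability $(s/t)^{k-1}$. Thus
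$$\mathbb P(C_s\mid\Omega_t)\ge(s/t)^{k-1}\,\mathbb P(C_t\mid\Omega_t).$$
With $h=-\log\bar z$, we obtain $h(t)\ge th'(t)/k$. So $h(t)/t^k$ is nonincreasing, that is, $\bar z(n')\ge\bar z(n)^{(n'/n)^k}$.

A uniform $n$-subset of $[n']$ fails to contain a given tuple with probability at most $k(1-n/n')$. Therefore, for all $n,n'$,
$$|z(n)-z(n')|\le k\,|n-n'|/\max(n,n').\tag{B.4}$$
It follows that $|z(n)-\bar z(n)|\le k\,\mathbb E|N_n-n|/n\le k/\sqrt n$, which proves the lower bound. Finally, (2.1) follows from (B.3). ∎

### B.8 Theorem 2.3

**Part 1, necessity.** Apply Theorem 2.1 to $Y_i^n=(Y_i-b_n)/a_n$. Along a subsequence, $(M_{\lfloor nt\rfloor}-b_n)/a_n$ converges to $M_f(t)$ for every $t$, and $G_1=G$. By (2.1), $G_t$ lies between two positive powers of $G$. It is thus a nondegenerate law on $\mathbb R$. Since $(M_{\lfloor nt\rfloor}-b_{\lfloor nt\rfloor})/a_{\lfloor nt\rfloor}$ converges to $G$, the convergence of types theorem shows that $G_t$ has the type of $G$.

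Suppose that $G$ jumps at $x_0$. One of $G(x_0-)$ and $G(x_0)$ lies in $(0,1)$. Let $p(t)$ be the corresponding value for $G_t$. By (2.1), $p$ is strictly decreasing, and $G_t$ jumps at $x_0$ for $t$ near one. But all $G_t$ have the same type, so their one-sided limits at jumps lie in one countable set. This is a contradiction, and $G$ is continuous.

**Part 1, sufficiency.** Choose $x_0$ with $G_1(x_0)<1$. Let $Y_i$ be the larger of $x_0$ and the supremum of $f(\pi(s))$ over active $s\in B_i^1$. This is a real array satisfying Assumption 1.

On the event $M_f(n)>x$, select an active tuple in $(0,n]^k$ with $f>x$, without looking at positions. By (H1), two of its entries share a unit interval with probability at most $k^2/n$. So
$$|\mathbb P(M_n\le x)-G_n(x)|\le k^2/n\qquad\text{for }x\ge x_0 .$$
For $x<x_0$, the difference is at most $G_1(x_0)^n$ by (2.1). Now write $M_f(n)\overset d=a_nX+b_n$ with $X\sim G$. Then $(M_n-b_n)/a_n$ converges to $G$.

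**Part 2, necessity.** Let $a(t)$ and $b(t)$ be the two limits in the definition of regular norming. By the first paragraph, $a(t)>0$ and $M_f(t)\overset d=a(t)X+b(t)$.

By (B.4) and convergence of types, the norming constants at $\lfloor\lfloor ns\rfloor t\rfloor$ and at $\lfloor nst\rfloor$ are asymptotically equivalent. Hence
$$a(st)=a(s)a(t),\qquad b(st)=b(s)+a(s)b(t).$$
Both functions are measurable, so $a(t)=t^\gamma$ and $b(t)=cH_\gamma(t)$ for some $\gamma$ and $c$.

If $\gamma=0$, then (2.1) forces $c>0$. If $\gamma\neq0$, put $X'=X+c/\gamma$, so that $M_f(t)+c/\gamma\overset d=t^\gamma X'$. The probability that this variable is nonpositive does not depend on $t$, so it is 0 or 1 by (2.1). Since $M_f$ is nondecreasing and $G$ is continuous, $\gamma X'>0$ almost surely.

In both cases, after an increasing affine change of $f$, there is a variable $W\in(0,\infty)$ such that $M_f(t)\overset d=H_\gamma(tW)$ for all $t$. Let $T$ be the hitting time of $\{f>0\}$. Then
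$$\mathbb P(T>t)\le\mathbb P(M_f(t)\le0)=\mathbb P(1/W\ge t)\le\mathbb P(T\ge t).$$
Thus $T\overset d=1/W$ is proper, and $G$ has the type of $H_\gamma(1/T)$.

**Part 2, sufficiency.** Let $T$ be the proper hitting time of $\mathcal A$. Build the hierarchy on the quadrant $\mathbb R_+^2$, with points $(s,v)$. For $i\in\mathbb I_k$, let $T_i$ be the infimum of $\max_jv_j$ over the active tuples $((s_j,v_j))_{j\le k}$ with profile in $\mathcal A$ and $s\in B_i^1$. Since $T>0$, we have $T_i>0$ almost surely. By (H1), the array
$$Y_i=H_\gamma\big(\max(1,1/T_i)\big)$$
satisfies Assumption 1.

Let $T^{(n)}=n\min_{i\in\mathbb I_{n,k}}T_i$. The rectangle $(0,n]\times(0,t/n)$ has area $t$. As in Part 1, this gives
$$|\mathbb P(T^{(n)}<t)-\mathbb P(T<t)|\le k^2/n .$$
With probability tending to one, $T^{(n)}\le n$, and then
$$\frac{M_n-H_\gamma(n)}{n^\gamma}=H_\gamma(1/T^{(n)}).$$
The right side converges in distribution to $H_\gamma(1/T)$, and this norming is regular. ∎

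### B.9 Proposition 4.1

As in Hoeffding (1963), $\widehat F_m$ is an average, over the permutations of $[n]$, of empirical distribution functions of $\lfloor n/m\rfloor$ independent copies of $M_m$. The Dvoretzky–Kiefer–Wolfowitz inequality gives
$$\mathbb E\sup_y|\widehat F_m(y)-\mathbb P(M_m\le y)|\le2\lfloor n/m\rfloor^{-1/2}.$$
By Theorem 2.3 and (2.1), $G$ is continuous, and strictly increasing where it lies in $(0,1)$. The first claim follows. Moreover, $\Delta_m/a_m$ and $\Delta_{2m}/a_{2m}$ both converge in probability to the interquartile range of $G$, which is positive. The second claim follows from $a_{2m}/a_m\to2^\gamma$. ∎
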